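# Over-Relaxed Procedures for the Solution of Degenerate Markov Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated Gauss-Seidel procedure of Kushner and Kleinman is analyzed for upwind Markov chain approximations, of mesh $h$, to degenerate controlled diffusions. It is assumed that the control acts only on the drift of the noisy coordinates, that the noise matrix is diagonal, that the coefficients are mildly regular, and that the mean time to the target is bounded. Then, in any dimension and for any ordering of the states, the procedure converges from every initial vector if $1\le\omega\le 2-C_0\sqrt h$. At the upper end of this range, $O(h^{-3/2}\log(1/h\epsilon))$ sweeps reduce the error by a factor $\epsilon$, while the unaccelerated procedure can require order $h^{-2}$. An example shows that the exponents $1/2$ and $3/2$ cannot be improved for this class. If the control acts on the covariance, the procedure can diverge although the linear procedure for the optimal control converges. This disproves a conjecture of Kushner and Kleinman.

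## 1. Introduction

Consider a controlled Markov chain with states $1,\dots,N$ and an absorbing target $0$. In state $i$, a control $u\in U_i$ costs $k(i,u)$ and gives transition probabilities $p_{ij}(u)$. Suppose that the target is reached under every control, and that

**(C1)** each $U_i$ is compact, and $p_{ij}(\cdot)$ and $k(i,\cdot)$ are continuous.

The least cost $V$ solves

$$(1)\qquad V_i=\min_{u\in U_i}\Big[\sum_{j=1}^N p_{ij}(u)V_j+k(i,u)\Big].$$

Kushner and Kleinman [1] proposed to solve (1) by the accelerated Gauss-Seidel (AGS) procedure

$$(2)\qquad V_i^{n}=\omega_i\min_{u\in U_i}\Big[\sum_{j<i}p_{ij}(u)V_j^{n}+\sum_{j\ge i}p_{ij}(u)V_j^{n-1}+k(i,u)\Big]+(1-\omega_i)V_i^{n-1},$$

with $\omega_i\ge1$. On a chain derived from a degenerate diffusion, it was ten times faster than ordinary dynamic programming. They could not prove convergence for such chains. They conjectured that (2) converges whenever the linear procedure does, that is, (2) with the control fixed at its optimal value.

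There are two difficulties. The iteration is not monotone, so estimates in the max norm allow very little acceleration unless the states have self-transitions, as in Reetz [6]. Also, the matrices change from sweep to sweep, and in the noiseless directions the transitions go one way only. Hence the spectral and variational theories of over-relaxation [3], [4] do not apply.

Later work has mostly treated the related momentum methods. Goyal and Grand-Clément [7] prove acceleration for a fixed reversible policy. Akian, Gaubert, Qu and Saadi [8] allow a fixed policy with complex spectrum, and state the nonlinear case as an open problem. D. Lee [9] obtains an improvement for sufficiently small momentum, under a joint spectral radius condition. J. Lee and Ryu [10] accelerate the decay of the residual by anchoring, and Calder and Yezzi [11] treat variational problems. We know of no published bound for (2) on degenerate chains in which the gain grows as the mesh is refined.

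Theorem 1 gives such a bound for the drift control problems described in Section 2. The rate is improved by a factor of order $1/(2-\omega)$, up to $2-\omega=C_0\sqrt h$. The noise may have any dimension, the target set and the ordering are arbitrary, and no hypoellipticity is needed. Section 3 shows that both the range and the rate have the right order. Section 4 contains the proof of Theorem 1. Section 5 shows that the conjecture is false when the covariance is controlled.

## 2. The Chains and the Convergence Theorem

**The continuous time problem.** Write $x=(y,z)\in\mathbb R^{d-r}\times\mathbb R^r$, with $r\ge1$, and let

$$(3)\qquad dy=f(x)\,dt,\qquad dz=b(x,u)\,dt+\sigma(x)\,dw .$$

Here $f$ and $b$ are bounded. The matrix $\sigma$ is diagonal, and its entries $\sigma_l$ are bounded, bounded away from zero, and Lipschitz in $z$. The example of [1] has $d=2$, $f=z$, $b=u$.

**The approximating chain.** Let $G$ be a product of $d$ finite one-dimensional grids of mesh $h$. Each has at least three points, and is either periodic or an interval. Any subset $Z\subset G$ may be identified with the target. The other points are numbered $1,\dots,N$ in any order.

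As in [1], [2], the transition probabilities are proportional to

- $\frac12(\sigma_l^2\pm hb_l)$ for the steps $z_l\to z_l\pm h$;
- $hf_l^\pm$ for the steps $y_l\to y_l\pm h$, where $f_l^\pm=\max(\pm f_l,0)$;
- $\rho h^2$ for a direct step to the target, where $\rho\ge0$ is a discount rate.

A $z$-step that would leave $G$ is reversed. A $y$-step that would leave $G$ is deleted before normalizing.

Only three properties of this chain will be used. To state them, call the set of grid points with a given $y$ a *fibre*. A function on a fibre is extended to $\mathbb Z^r$ (in mesh units) by reflection at end points and periodic continuation. Put $\ell=\lceil h^{-1/2}\rceil$. Let $Av(z)$ be the mean of the extended function over the cube $|z'-z|\le\ell$, where $|\cdot|$ is the max norm.

Let $a_1(x),\dots,a_r(x)$ be functions which are $K$-Lipschitz in $z$, with $a_l\ge1/K$ and $2\sum_l a_l=1$. If $i,j$ are neighbours in direction $z_l$, let $a_{ij}$ be the value of $a_l$ at their midpoint, doubled if $i$ is an end point in that direction. Otherwise put $a_{ij}=0$.

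**(C2)** There are such functions $a_l$, and numbers $0\le g_{ij}\le K$ for all $y$-neighbours $i,j\in G$, such that for $i\notin Z$ and $u\in U_i$

$$|p_{ij}(u)-a_{ij}|\le Kh\ \ \text{for $z$-neighbours},\qquad |p_{ij}(u)-hg_{ij}|\le Kh^2\ \ \text{for $y$-neighbours}.$$

For all other $j\in G$, including $j=i$, $p_{ij}(u)=0$. Also $\sum_{j\in G}p_{ij}(u)\ge1-Kh^2$.

**(C3)** For neighbouring $y,y'$, the function $g(z)=g_{(y,z),(y',z)}$ satisfies $g\le K(Ag+h)$.

**(C4)** For every stationary control and initial state, the mean number of steps to the target is at most $Kh^{-2}$.

The chain above satisfies (C2), with $a_l=\sigma_l^2/(2\sum_k\sigma_k^2)$ and $g=f_l^\pm/\sum_k\sigma_k^2$.

Condition (C3) holds if the extended $f$ has bounded second derivatives in $z$, for then $A(f_l^\pm)\ge(Af_l)^\pm\ge f_l^\pm-O(h)$. This covers periodic problems. It also covers absorption on leaving a bounded region, since the region can be placed in a periodic grid with its exterior in $Z$. It holds as well for $f=z$ on a reflecting box with $z=0$ in its interior. No regularity in $y$ is required.

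One step takes time of order $h^2$, so (C4) says that the mean time to the target is bounded. It holds if $\rho>0$. By an exponential barrier, it also holds if the process is absorbed on leaving a bounded range of some $z_l$.

**Theorem 1.** *Assume (C1)–(C4). There are positive constants $C_0,C,c$, depending only on $K$ and $d$, with the following property. Let*

$$(4)\qquad 1\le\omega_i\le2-C_0\sqrt h\quad\text{for all } i,$$

*and put $\omega_*=\min_i\omega_i$. Then, for every ordering of the states, every cost $k$ and every $V^0$, the procedure (2) satisfies*

$$(5)\qquad \max_i|V_i^n-V_i|\le Ch^{-r-4}\exp\Big(-\frac{c\,h^2n}{2-\omega_*}\Big)\max_i|V_i^0-V_i| .$$

Thus any fixed $\omega\in[1,2)$ may be used when $h$ is small. With $\omega_i\equiv2-C_0\sqrt h$, the error is reduced by a factor $\epsilon$ in $O(h^{-3/2}\log(1/h\epsilon))$ sweeps. The bound does not involve the costs, in agreement with the experience reported in [1].

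## 3. Limits to Acceleration in the Linear Problem

The restriction (4) is needed even without control. Take $dy=dt$, $dz=dw$, with $y$ of period 1, $\rho=0$, and absorption at $z=0$ and $z=1$. Let $1/h$ be a multiple of 4. Use the checkerboard ordering, in which the points with $(y+z)/h$ even come first. Conditions (C1)–(C4) hold with $K$ independent of $h$.

**Theorem 2.** *In this example let $h$ be small and $\omega_i\equiv\omega\in[1,2)$. If (2) converges for every $V^0$, then $2-\omega\ge c\sqrt h$, and the spectral radius of the sweep is at least*

$$1-\frac{40h^2}{2-\omega}\ \ge\ 1-Ch^{3/2},$$

*where $c,C$ are positive absolute constants.*

**Proof.** Put $q=h/(1+h)$. The transition matrix has eigenvectors $e^{\mathrm i\phi y/h}\sin\pi z$, for $\phi\in2\pi h\mathbb Z$, with eigenvalues

$$\mu=(1-q)\cos\pi h+qe^{\mathrm i\phi}.$$

Give the points updated in the $t$-th half sweep the values of $\zeta^t$ times such an eigenvector. This yields Young's relation [4]: $\zeta^2\ne0$ is an eigenvalue of the sweep whenever

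$$(6)\qquad \zeta^2-\omega\mu\zeta+\omega-1=0 .$$

If the procedure converges, the larger root satisfies $\omega-1\le|\zeta|^2<1$. Since $\omega\mu=\zeta+(\omega-1)/\zeta$, the point $\mu$ then lies inside the ellipse with real semi-axis 1 and imaginary semi-axis $(2-\omega)/\omega$. For $\phi=\pi/2$ this gives

$$q^2\le(2-\omega)^2\big[1-(1-q)^2\cos^2\pi h\big]\le C(2-\omega)^2h .$$

Hence $2-\omega\ge c\sqrt h$.

For $\phi=0$ we have $\mu=1-\delta$, with $0<\delta\le5h^2$. With $\zeta=1-x$, the left side of (6) is

$$x^2-(2-\omega)x+\omega\delta(1-x).$$

This is positive at $x=0$. It is negative at $x=4\delta/(2-\omega)$, since $(2-\omega)^2>8\delta$ for small $h$. So there is a real root $\zeta\ge1-20h^2/(2-\omega)$. Q.E.D.

## 4. Analysis of the Nonlinear Procedure

Garabedian [5] interpreted over-relaxation as a damped wave equation. Here the error equation is written, exactly and for any ordering, as the equation of a Markov process on pairs (state, sweep number), perturbed by a second difference in the sweep number. The Markov part obeys a maximum principle. The perturbation is small in a mean square sense, provided that the weight varies slowly along fibres. The two estimates are joined by taking as weight the smoothed occupation density of an uncontrolled process. Testing against an adjoint solution is familiar from Hamilton-Jacobi theory [14]. The main work here is to show that this weight does vary slowly.

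Throughout this section, $C$ and $c$ are positive constants depending only on $K$ and $d$. We may suppose $h$ small, since (4) forces $h\le C_0^{-2}$. Put

$$\kappa_i=\frac1{\omega_i}-\frac12,\qquad \kappa_-=\min_i\kappa_i,\qquad\kappa_+=\max_i\kappa_i .$$

Then $(2-\omega_i)/4\le\kappa_i\le(2-\omega_i)/2$. Until the final step we assume only that

$$\sqrt h\le\kappa_-\le\kappa_+\le\tfrac12 .$$

Number the points of $Z$ after all the others, and put $\kappa_i=\kappa_+$ there.

By (C1) and (C4), the largest mean number of steps to the target, $\tau_i$, satisfies its dynamic programming equation. Hence

$$(7)\qquad 0\le\tau_i\le Kh^{-2},\qquad \sum_{j\notin Z}p_{ij}(u)\tau_j\le\tau_i-1\quad(i\notin Z,\ u\in U_i).$$

### The walk on a fibre

Let $\Delta v_i=\sum_ja_{ij}(v_j-v_i)$. Let $\pi_i=2^{-k}$, where $k$ is the number of $z$-coordinates of $i$ that are end points. Then $\pi$ does not depend on $y$, and $\pi_ia_{ij}=\pi_ja_{ji}$. The operator $A$ is also self-adjoint with respect to $\pi$.

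On extended functions, $\Delta$ generates a nearest neighbour walk on $\mathbb Z^r$. Its rates $a(z,z')$ are symmetric, lie in $[1/K,1/2]$, and change by at most $Kh$ when the edge is shifted by one step. Let $H_t(z,z')$ be the kernel of $H_t=e^{t\Delta}$ on $\mathbb Z^r$. For fixed $\beta>0$ write

$$\|\mu\|_z=\sum_{z'}|\mu(z')|\,e^{\beta|z'-z|/\ell}.$$

**Lemma 1.** *For $0<t\le1/h$ the following hold. The constants in bounds for $\|\cdot\|_z$ may also depend on $\beta$.*

*(a) $H_t(z,z')\le Ct^{-r/2}$. If $t\ge1/(2h)$ and $|z-z'|\le3\ell$, then $H_t(z,z')\ge c\,\ell^{-r}$.*

*(b) $\|H_t(z,\cdot)\|_z\le C$, and $\sum_{|z'-z|>\ell}H_t(z,z')\le Cht$.*

*(c) $\|H_t(z,\cdot)-H_t(z'',\cdot)\|_z\le Ct^{-1/2}$ for neighbours $z,z''$.*

*(d) If $\vartheta(z,z')$ is antisymmetric, $|\vartheta|\le1$, and $\bar\vartheta(z)=\sum_{z'}a(z,z')\vartheta(z,z')$, then $|H_t\bar\vartheta|\le Ct^{-1/2}$.*

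**Proof.** For nearest neighbour walks on $\mathbb Z^r$ with symmetric rates between two positive constants, it is known [12], [13] that $H_t\le Ct^{-r/2}$, and that

$$H_t(z,z')\ge ct^{-r/2}e^{-C|z-z'|^2/t}\quad\text{for } t\ge\max(1,r|z-z'|).$$

This gives (a).

The walk has bounded rates and drift $O(h)$. Hence $\Delta e^{\pm\beta z_l/\ell}\le Che^{\pm\beta z_l/\ell}$, and the mean square displacement at time $t$ is at most $Ct$. This gives (b).

Let $\Delta^0$ and $H^0_t$ correspond to the rates frozen at $z$. Shifting the contour in the Fourier integral for $H_t^0$ gives the usual bound for its $k$-th differences. For any fixed $\beta'$ and $k=1,2$,

$$(8)\qquad |\nabla^kH^0_t(z,z')|\le C_{\beta'}(1+t)^{-(r+k)/2}\exp\big(-\beta'|z'-z|/\sqrt{1+t}\,\big).$$

Let $\mu$ be $H_t^0(z,\cdot)$ or $H_t^0(z'',\cdot)$. The Lipschitz bound on the rates gives

$$|(\Delta-\Delta^0)\mu(z')|\le Ch\big[(1+|z'-z|)\,|\nabla^2\mu|+|\nabla\mu|\big].$$

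So $\|(\Delta-\Delta^0)\mu\|_z\le Ch(1+t)^{-1/2}$. Now use

$$H_t=H^0_t+\int_0^tH^0_{t'}(\Delta-\Delta^0)H_{t-t'}\,dt',$$

together with (b) and the symmetry of $\Delta-\Delta^0$. The rows of $H_t-H_t^0$ at $z$ and $z''$ have norm at most $Ch\sqrt t\le Ct^{-1/2}$. It therefore suffices to prove (c) and (d) for $H_t^0$. Both follow from (8) with $k=1$, in the case of (d) after summation by parts. Q.E.D.

### The error equation

For $\xi=(i,n)\in G\times\mathbb Z$, write

$$\xi^\pm=(i,n\pm1),\qquad \xi_j=(j,n)\ \text{ if } j<i,\qquad \xi_j=(j,n-1)\ \text{ if } j>i .$$

Thus $\xi_j$ labels the value at $j$ that is read in the update $\xi$. Note that $(\xi_j)_i=\xi^-$.

For each $\xi=(i,n)$ with $i\notin Z$, let $P(\xi,\cdot)$ be any row in the convex hull of the rows $p_{i\cdot}(u)$. These rows satisfy (C2) and (7). For functions which vanish on $Z$, define, for $i\notin Z$,

$$(9)\qquad \mathcal Bv(\xi)=\sum_jP(\xi,j)v(\xi_j)-\frac1{\omega_i}v(\xi)-\Big(1-\frac1{\omega_i}\Big)v(\xi^-).$$

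The difference of two minima lies between the least and the greatest difference of the expressions minimized. Hence, for a suitable choice of $P$, the error $V_i^n-V_i$ is annihilated by $\mathcal B$ for $n\ge1$. All estimates below hold for every choice of $P$.

Let $D^2v(\xi)=v(\xi^+)-2v(\xi)+v(\xi^-)$. Then

$$(10)\qquad \mathcal B=\mathcal L-\tfrac12D^2,$$

where

$$\mathcal Lv(\xi)=\sum_jP(\xi,j)v(\xi_j)-v(\xi)+\tfrac12[v(\xi^+)-v(\xi)]+\kappa_i[v(\xi^-)-v(\xi)] .$$

The operator $\mathcal L$ generates a Markov jump process, killed at the target.

Put $q_{ij}=h(g_{ij}+h)$ for $y$-neighbours, and $q_{ij}=0$ otherwise. The uncontrolled process lives on all of $G\times\mathbb Z$ and has generator

$$\mathcal L_0v(\xi)=\sum_j(a_{ij}+q_{ij})[v(\xi_j)-v(\xi)]+\tfrac12[v(\xi^+)-v(\xi)]+\kappa_i[v(\xi^-)-v(\xi)] .$$

Let $\Gamma(v)=\mathcal L_0(v^2)-2v\mathcal L_0v$. This is the preceding expression with each square bracket squared.

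By (C2), $\sum_j(P(\xi,j)-a_{ij}-q_{ij})^2/(a_{ij}+q_{ij})\le Ch^2$, the sum being over the neighbours of $i$. Schwarz' inequality then gives, for some constant $C_1\ge1$,

$$2v\mathcal Lv\le\mathcal L_0(v^2)-\Gamma(v)+C_1h|v|\,\Gamma(v)^{1/2}.$$

This is a discrete counterpart of Girsanov's change of drift. Fix $\lambda=C_1^2h^2$, and put

$$E(v)=v^2+\Gamma(v)/\lambda .$$

If $v$ vanishes on $Z$ and $(\lambda-\mathcal L)v=F$ off $Z$, it follows that

$$(11)\qquad (\lambda-\mathcal L_0)(v^2)+\tfrac\lambda2E(v)\le2vF .$$

This holds on $Z$ also, where the left side is $-\Gamma(v)/2$ and the right side is read as zero.

Define the nonnegative kernels and the weighted norms

$$R=\lambda\int_0^\infty e^{t(\mathcal L-\lambda)}dt,\qquad R_0=\lambda\int_0^\infty e^{t(\mathcal L_0-\lambda)}dt,\qquad |v|_\alpha=\sup_{i,n}e^{\alpha n}|v(i,n)| .$$

Functions $Rv$ are taken to vanish on $Z$.

**Lemma 2.** *There are $\varepsilon>0$ and $\theta<1$, depending only on $K$ and $d$, such that for $0\le\alpha\le\varepsilon h^2/\kappa_+$*

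$$|R_0v|_{2\alpha}\le C|v|_{2\alpha},\qquad |R^kv|_\alpha\le C\theta^k|v|_\alpha .$$

*On the corresponding spaces, $R_0=\lambda(\lambda-\mathcal L_0)^{-1}$ and $R=\lambda(\lambda-\mathcal L)^{-1}$.*

**Proof.** Let $\mathcal L'$ denote either $\mathcal L_0$ or $\mathcal L$ without killing. Applied to the function $n$, it gives

$$\mathcal L'n=-\kappa_i+\bar\vartheta_i+O(h),\qquad \bar\vartheta_i=\tfrac12\Big(\sum_{j<i}a_{ij}-\sum_{j>i}a_{ij}\Big).$$

The term $\bar\vartheta$ depends on the ordering. To remove it, put $\chi=\int_0^{1/h}H_t\bar\vartheta\,dt$ on each fibre. By Lemma 1(d),

$$|\chi|\le Ch^{-1/2},\qquad |\Delta\chi+\bar\vartheta|=|H_{1/h}\bar\vartheta|\le C\sqrt h .$$

Also $\mathcal L'\chi=\Delta\chi+O(h\max|\chi|)$. So $\varphi=n+\chi$ satisfies $|\mathcal L'\varphi|\le C\kappa_+$, and its jumps are at most $Ch^{-1/2}$.

Since $\alpha\le\varepsilon h^{3/2}$, the function $W=e^{-2\alpha\varphi}$ is within constant factors of $e^{-2\alpha n}$, and

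$$\mathcal L'W\le C(\alpha\kappa_++\alpha^2/h)W\le C\varepsilon\lambda W .$$

Both semigroups therefore multiply $W$ by at most $e^{C\varepsilon\lambda t}$. By Schwarz' inequality, the same is true for $W^{1/2}$. For small $\varepsilon$, this identifies the resolvents and shows that $RW$ and $R_0W$ are at most $(1-C\varepsilon)^{-1}W$.

Put $\psi=\tau+Kh^{-2}$ off $Z$. By (7), $\mathcal L\psi\le-1\le-c\lambda\psi$. Hence $R^k1\le2(1+c)^{-k}$, with $c$ independent of $\varepsilon$. Finally,

$$R^k(W^{1/2})\le(R^k1)^{1/2}(R^kW)^{1/2}\le C\theta^kW^{1/2}$$

if $\varepsilon$ is small. Q.E.D.

Fix such an $\alpha$. Applying $R_0/\lambda$ to (11) gives, when $|v|_\alpha<\infty$,

$$(12)\qquad v^2+\tfrac12R_0E(v)\le\tfrac2\lambda R_0(vF).$$

Apply this to $Rv$, for which $F=\lambda v$, and use $2vRv\le\frac14(Rv)^2+4v^2$. The result is

$$(13)\qquad (Rv)^2+\tfrac14R_0E(Rv)\le4R_0(v^2).$$

### The weights

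Let $T$ denote convolution in $n$ with the probability distribution proportional to $e^{-h|n|}$. It commutes with $A$ and $R_0$, and it is bounded in $|\cdot|_{2\alpha}$ by a constant. For a fixed point $\xi_0=(i_0,n_0)$, define the mean $\langle\cdot\rangle$ and its density $m$ by

$$\langle v\rangle=(ATR_0v)(\xi_0)=\sum_{\xi=(i,n)}\pi_i\,m(\xi)\,v(\xi).$$

By Lemma 2, the sum converges absolutely when $|v|_{2\alpha}<\infty$. This justifies the rearrangements below.

**Lemma 3.** *Uniformly in $\xi_0$, we have $m(\xi^\pm)\le e^hm(\xi)$ and $m\le CAm$. Also*

$$|m(i,n)-m(j,n)|\le C\sqrt h\;m(i,n)\quad\text{for $z$-neighbours } i,j .$$

**Proof.** The first assertion holds because $ATR_0=AR_0T$. The rates $a_{ij}+q_{ij}$ connect $G$, so $m>0$.

Let $\nu$ be the density of $v\mapsto ATv(\xi_0)$. For each $n$, it is a multiple of $A$ applied to the indicator of $i_0$. Two cubes, each containing the centre of the other, overlap in at least a fraction $2^{-r}$ of their points. Hence $\nu\le2^rA\nu$.

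The adjoint equation for $m$ is

$$\Big(\lambda+\tfrac12+\kappa_j+\sum_k(a_{jk}+q_{jk})\Big)m(j,n)=\sum_i(a_{ji}+q_{ij})m(i,n')+\tfrac12m(j,n-1)+\kappa_jm(j,n+1)+\lambda\nu(j,n),$$

where $n'$ is $n$ or $n+1$, according to the order of $i$ and $j$. In particular, $\sum_ia_{ji}m(i,n')\le Cm(j,n)$.

Now fix $n$ and omit it from the notation. A unit shift of $n$ changes $m$ by a factor $1+O(h)$. So, if $\gamma$ is a sufficiently large constant multiple of $h$, then $(\gamma-\Delta)m=\Phi$, where $\Phi(j)$ lies between two positive constant multiples of

$$(14)\qquad hm(j)+\sum_iq_{ij}m(i)+\lambda\nu(j).$$

On each fibre,

$$(15)\qquad m=e^{-\gamma t}H_tm+\int_0^te^{-\gamma t'}H_{t'}\Phi\,dt' .$$

Take $t=1/h$ and use Lemma 1(a). This gives

$$(16)\qquad m(z)\ge c\,[Am(z')+h^{-1}A\Phi(z')]\quad\text{for }|z-z'|\le2\ell .$$

Averaging in $z$ gives the same lower bound for $Am(z)$ when $|z-z'|\le\ell$. Consequently, for a constant $\beta$ depending only on $K$ and $d$,

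$$(17)\qquad A\Phi\le Ch\,Am,\qquad Am(z')\le Ce^{\beta|z'-z|/\ell}Am(z).$$

Let $M=\max_Gm/Am$, so that $1\le M<\infty$. Each term of (14) is at most $CM$ times its own $A$-average. This is clear for the first and last terms. For a middle term, write $i=(y',z)$. By (C3), $q_{ij}$ is at most $C$ times its mean over the cube about $z$. By (16), $m(i)\le M\,Am(i)$ is at most $CM$ times the minimum of $m(y',\cdot)$ over that cube. Multiplying these bounds proves the claim. Thus

$$(18)\qquad \Phi\le CM\,A\Phi\le CMh\,Am .$$

Next use (15) with $t=\eta/h$, where $0<\eta<1$. By (17), (18) and Lemma 1(b), the integral is at most $CM\eta\,Am(z)$. In $H_tm(z)$, the points with $|z'-z|\le\ell$ contribute at most $C\eta^{-r/2}Am(z)$, by Lemma 1(a). The remaining points contribute at most $CM\sqrt\eta\,Am(z)$, by (17), Lemma 1(b) and Schwarz' inequality. Therefore

$$M\le C\eta^{-r/2}+C\sqrt\eta\,M .$$

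A small fixed $\eta$ gives $M\le C$.

Finally, subtract the formulas (15), with $t=1/h$, at two neighbouring points. By Lemma 1(c), (17) and (18), the difference is at most

$$C\Big(\sqrt h+h\int_0^{1/h}t^{-1/2}dt\Big)Am(z)\le C\sqrt h\,Am(z).$$

By (16), $Am\le Cm$. Q.E.D.

The norm in which the error will be estimated is

$$\|v\|=|ATR_0E(v)|_{2\alpha}^{1/2}=\sup_{\xi_0}e^{\alpha n_0}\langle E(v)\rangle^{1/2}.$$

It is finite when $|v|_\alpha$ is finite. The diagonal entries of $A$, $T$ and $R_0$ are at least $ch^{r/2}$, $ch$ and $ch^2$, respectively. Hence

$$(19)\qquad |v|_\alpha\le Ch^{-(r+6)/4}\|v\| .$$

The next lemma transfers the decay in Lemma 2 to this norm, without losing a power of $h$.

**Lemma 4.** *If $|v|_\alpha<\infty$, then $\|R^kv\|\le C\theta^k\|v\|$ for all $k\ge0$.*

**Proof.** By (13), $\|Rv\|\le4\|v\|$ and $\|Rv\|\le C|v|_\alpha$. In view of Lemma 2, it is enough to prove

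$$(20)\qquad |R^{r+1}v|_\alpha\le C\|v\| .$$

Write $v^+(\xi)=v(\xi^+)$, and note that $(v^+-v)^2\le2\Gamma(v)$. Telescoping in $n$ gives

$$v^2\le T(v^2)+Ch^{-1}T\big|(v^+)^2-v^2\big|\le CT\big(v^2+h^{-2}(v^+-v)^2\big)\le CTE(v).$$

Put $Y_k=R_0^kTE(v)$. By (13), $(R^{r+1}v)^2\le CY_{r+1}$. Also $|AY_1|_{2\alpha}=\|v\|^2$. Since $Y_k(\xi^\pm)\le e^hY_k(\xi)$, we have $Y_k\le CTY_k$.

By Lemma 3 and the self-adjointness of $A$,

$$AY_{k+1}(\xi_0)\le C\langle Y_k\rangle\le C\sum\pi\,(Am)\,Y_k=C\langle AY_k\rangle .$$

Hence $|AY_k|_{2\alpha}\le C\|v\|^2$ for $1\le k\le r+1$.

Now fix $n$, and let $\max$ denote the maximum over $G$. The equation $(\lambda-\mathcal L_0)Y_{k+1}=\lambda Y_k$ gives

$$-\Delta Y_{k+1}\le Ch\max Y_{k+1}+\lambda\max Y_k .$$

Use $Y=H_tY-\int_0^tH_{t'}\Delta Y\,dt'$, with $t=\eta/h$. By Lemma 1(a) and (b),

$$Y_{k+1}\le C\eta^{-r/2}AY_{k+1}+C\eta\max Y_{k+1}+Ch\max Y_k .$$

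For a small fixed $\eta$, this gives

$$|Y_{k+1}|_{2\alpha}\le C\|v\|^2+Ch|Y_k|_{2\alpha},\qquad1\le k\le r .$$

Since $Y_1\le Ch^{-r/2}AY_1$, these $r$ steps yield $|Y_{r+1}|_{2\alpha}\le C\|v\|^2$. This proves (20). Q.E.D.

### The increments

The next lemma is a weighted form of the energy identity behind the Ostrowski-Reich theorem [3].

**Lemma 5.** *Let $e$ vanish on $Z$, with $|e|_\alpha<\infty$. Put $F=-\mathcal Be$ off $Z$, $F=0$ on $Z$, and $s(\xi)=e(\xi)-e(\xi^-)$. Then*

$$\langle s^2\rangle\le C\frac{\sqrt h}{\kappa_-}\,\lambda\langle E(e)\rangle+Ch^{-1}\langle F^2\rangle .$$

**Proof.** Put $\bar e=e-s/2$. Off $Z$, (9) reads $\kappa_is=\sum_jP(\xi,j)e(\xi_j)-\bar e+F$. By (C2), this can be written

$$\kappa_is=\sum_ja_{ij}[e(\xi_j)-\bar e(\xi)]+\varrho,\qquad |\varrho|\le|F|+C\big(h\lambda E(e)\big)^{1/2}+Ch|s| .$$

For the $y$-steps we used Schwarz' inequality, with $P(\xi,j)\le Cq_{ij}$ and $\sum_jq_{ij}\le Ch$.

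Put $J(\xi,j)=[e(\xi_j)-e(\xi)]^2$. Multiply by $2s$ and recall that $(\xi_j)_i=\xi^-$. This gives

$$(21)\qquad 2\kappa_is^2=\sum_ja_{ij}\,[J(\xi_j,i)-J(\xi,j)]+2s\varrho .$$

With $\varrho=0$, this holds on $Z$ also, where both sides vanish.

Multiply (21) by $\pi_im(\xi)$ and sum. The map $(\xi,j)\mapsto(\xi_j,i)$ is a bijection which preserves $\pi_ia_{ij}$. So the terms in $J$ add up to

$$\sum_{\xi,j}\pi_ja_{ji}\,[m(\xi)-m(\xi_j)]\,J(\xi_j,i)\le C\sqrt h\,\langle\Gamma(e)\rangle,$$

by Lemma 3. Since $h$ is small and $\kappa_-\ge\sqrt h$,

$$2|s\varrho|\le\kappa_-s^2+C\kappa_-^{-1}\big(F^2+h\lambda E(e)\big).$$

Absorb the term $\kappa_-\langle s^2\rangle$, divide by $\kappa_-$, and use $h/\kappa_-^2\le\sqrt h/\kappa_-\le1$. Q.E.D.

### Proof of Theorem 1

First let $e$ and $F$ be as in Lemma 5. By (10),

$$e=Re+\tilde e,\qquad \tilde e=\lambda^{-1}R\big(F-\tfrac12D^2e\big).$$

Hence $e=\sum_{k\ge0}R^k\tilde e$, and Lemma 4 gives $\|e\|\le C\|\tilde e\|$.

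By (12),

$$\lambda\langle E(\tilde e)\rangle\le4\langle\tilde eF\rangle-2\langle\tilde e\,D^2e\rangle .$$

Sum by parts in $n$. Since $m(\xi^-)=(1+O(h))m(\xi)$ and $[\tilde e(\xi)-\tilde e(\xi^-)]^2\le2\Gamma(\tilde e)(\xi^-)$,

$$|\langle\tilde e\,D^2e\rangle|=\Big|\sum_\xi\pi_i\big[(m\tilde e)(\xi)-(m\tilde e)(\xi^-)\big]s(\xi)\Big|\le C\big(\lambda\langle E(\tilde e)\rangle\big)^{1/2}\langle s^2\rangle^{1/2}.$$

Thus $\langle E(\tilde e)\rangle\le C\lambda^{-1}\langle s^2\rangle+C\lambda^{-2}\langle F^2\rangle$. Use Lemma 5, multiply by $e^{2\alpha n_0}$, and take the supremum over $\xi_0$. This gives

$$\|e\|^2\le C_2\frac{\sqrt h}{\kappa_-}\|e\|^2+Ch^{-4}|F|_\alpha^2,$$

where $C_2$ depends only on $K$ and $d$.

By (4), $\kappa_-\ge C_0\sqrt h/4$. Choose $C_0\ge\max(4,8C_2)$, and large enough to make $h$ as small as was required above. The first term on the right can then be absorbed, and (19) gives

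$$(22)\qquad |e|_\alpha\le Ch^{-r-4}|\mathcal Be|_\alpha\quad\text{whenever }|e|_\alpha<\infty .$$

It remains to show that the actual error has finite norm. We use the method of continuity. Let $X$ be the space of bounded functions on $(G\setminus Z)\times\mathbb Z$ which vanish for $n<0$. With the rows $P$ held fixed, $e^{\alpha n}\mathcal Be^{-\alpha n}$ is a bounded operator on $X$. It depends continuously, in norm, on $\alpha$ and the $\omega_i$.

For $\alpha=0$ and $\omega_i\equiv1$ the operator is onto. Indeed, $\mathcal Be=-F$ can be solved recursively, and (7) gives $|e(i,n)|\le\tau_i\sup|F|$ by induction over the updates.

Now increase the $\omega_i$ linearly to their given values, and then increase $\alpha$ to $\varepsilon h^2/\kappa_+$. The bound (22) holds with one constant along this path. By the Neumann series, invertibility extends along the path in steps of fixed length. So the operator is invertible at the end of the path.

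Take $e(i,n)=V_i^n-V_i$ for $n\ge0$ and $e=0$ for $n<0$, with the corresponding rows $P$. Then $\mathcal Be$ vanishes except at $n=0$, where it is at most $2\max_i|V_i^0-V_i|$ in modulus. A function which vanishes for $n<0$ is determined recursively by its image under $\mathcal B$. Hence $|e|_\alpha<\infty$, and (22) applies. Since $\alpha\ge2\varepsilon h^2/(2-\omega_*)$, this is (5). Q.E.D.

## 5. A Problem with Controlled Covariance

In (C2), the control changes the probabilities of the $z$-steps by only $O(h)$. This restriction cannot simply be dropped, even for uniformly elliptic problems.

Take a periodic square grid with $1/h$ points on a side, where $1/h$ is a multiple of 6. Use the checkerboard ordering and $\omega_i\equiv\omega$. Let $u\in[\frac4{15},\frac23]$. The chain moves to each horizontal neighbour with probability $(1-h^2)u/2$, to each vertical neighbour with probability $(1-h^2)(1-u)/2$, and to the target with probability $h^2$. Let $k(u)=h^2(u-\frac12)^2$.

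Then $V=0$, and $u\equiv\frac12$ is the only optimal control. Its transition matrix is symmetric, with spectral radius less than one. By the Ostrowski-Reich theorem (over-relaxation converges on a symmetric positive definite system for $0<\omega<2$; see [3]), the linear procedure converges for all $\omega\in(0,2)$.

**Theorem 3.** *There are $\omega_0\in(1,2)$, $h_0>0$ and $C$ such that the following holds in this example for all $h<h_0$. If $\omega_0<\omega<2$, the iterates (2) are unbounded for some $V^0$. If $1\le\omega\le\omega_0$, some nonzero errors decay no faster than $(1-Ch^2)^n$.*

**Proof.** Let $t=1,2$ label the initial values on the two colours, and let $t=3,4,\dots$ label the half sweeps. Consider values equal to $c_t+x_t$ on every third column, and to $c_t$ on the other columns. The procedure preserves this form. Subtracting the updates on the two kinds of column gives

$$(23)\qquad x_{t+1}=\omega(1-h^2)S(x_t)-(\omega-1)x_{t-1}+O(h^2).$$

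Here the last term comes from $k$ and is uniform in $x_t$, and

$$S(x)=\min_u\,(1-u)x-\min_u\,\frac{ux}2=\begin{cases}x/5,&x\ge0,\\ 2x/5,&x\le0.\end{cases}$$

First consider the limiting recursion $x_{t+1}=2S(x_t)-x_{t-1}$, started with $0<x_1/2\le x_2\le x_1$. Exact calculation gives

$$\begin{aligned}
x_3&=-x_1+0.4\,x_2<0, & x_4&=-0.8\,x_1-0.68\,x_2<0,\\
x_5&=0.36\,x_1-0.944\,x_2<0, & x_6&=1.088\,x_1-0.0752\,x_2>0,\\
x_7&=0.0752\,x_1+0.91392\,x_2 .
\end{aligned}$$

Therefore

$$(24)\qquad x_6\ge1.0128\,x_1,\qquad x_7-\tfrac12x_6\ge0.006\,x_1,\qquad x_6-x_7\ge0.02\,x_1 .$$

The function $S$ is Lipschitz. So, if $x_1\ge1$, five steps of (23) differ from five steps of the limiting recursion by at most $C(2-\omega+h^2)x_1$. For $\omega$ near 2 and $h$ small, (24) shows that the solution of (23) has $x_6\ge1.01x_1$ and $x_6/2\le x_7\le x_6$. By induction, $x_{5n+1}\to\infty$.

For the second assertion take $x_t\equiv0$. Then $c_{t+1}=\omega(1-h^2)c_t-(\omega-1)c_{t-1}$, whose characteristic equation is (6) with $\mu=1-h^2$. As in the proof of Theorem 2, for small $h$ it has a real root $\zeta\ge1-4h^2/(2-\omega_0)$. Take $c_t=\zeta^t$. Q.E.D.

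The same calculation contradicts Theorem 1 of [1], which asserts that $\limsup_nV_i^n\le V_i$ whenever the linear procedure for the optimal control converges. Take two states with zero costs. Let each move to the other with probability $u\in[\frac15,\frac25]$, and otherwise to the target. For every fixed control, the transition matrix has real eigenvalues of modulus less than one, so the linear procedure converges for $0<\omega<2$. But (2) is now $x_{t+1}=\omega S(x_t)-(\omega-1)x_{t-1}$, which has solutions unbounded above when $\omega$ is near 2. The argument in [1] multiplies a vector inequality by a matrix that can have negative entries.

## Conclusions

For drift control problems satisfying (C1)–(C4), the unmodified AGS procedure converges globally, for every ordering, up to $\omega=2-C_0\sqrt h$. Up to a logarithm, it reduces the bound on the number of sweeps from order $h^{-2}$ to order $h^{-3/2}$. Both exponents are best possible for the class, although particular problems and orderings may do better. With controlled covariance, convergence of the linear procedure does not imply convergence of the nonlinear one, and the possible gain can stay bounded as $h\to0$. Control of the drift in the noiseless coordinates is not covered by the proof given here.
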